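# The exact range of the correction to binomial P values for multivariate linkage tests in general pedigrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Han and Chang showed that the likelihood ratio test for linkage of $k$ traits under complete pleiotropy does not have the binomial mixture of chi-square distributions as its asymptotic null distribution. Their sib-pair simulations gave P values about ten times larger than the mixture, with only mild dependence on nuisance parameters. We determine how large both effects can be over all designs of non-inbred pedigrees, with positive definite polygenic and environmental covariance matrices and the number of families tending to infinity.

At every positive threshold, the true P value is between $1$ and $4^{k-1}$ times the binomial one. As the threshold grows, the ratio has a limit between $2^{k-1}$ and $4^{k-1}$. All these constants are best possible. They are approached within a single design, made of sib pairs with very unequal replication, by changing only the nuisance parameters. The worst-case cost of a valid P value that ignores those parameters is therefore exactly $4^{k-1}$. The same construction shows that the null distribution given by the largest eigenvalue of a Gaussian matrix is not conservative for general pedigrees. For two traits we find the exact worst case at every threshold.

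## 1. Introduction and main results

Multivariate variance components methods test whether one locus affects $k$ traits. Write $Q_j(t)=\Pr(\chi_j^2>t)$. Under complete pleiotropy, a likelihood ratio test (LRT) statistic $t>0$ used to be assigned the P value

$$B_k(t)=2^{-k}\sum_{j=1}^k\binom kj Q_j(t)$$

(Amos *and others*, 2001). Han and Chang (2008) showed that this is incorrect, because the alternative hypothesis is a curved cone and not an orthant. They proposed estimating the polygenic and environmental covariance matrices $G$ and $E$, and then simulating the limiting Gaussian problem. Their evidence on the size of the error, and on the influence of $G$ and $E$, came from sib pairs with $k\le5$.

Morris *and others* (2009) studied the numerical calculation of such significance levels. Drton (2009) treated LRT limits at singular points in general. Concordet (2026) proved least favorable distributions for null hypotheses that bound the rank of a semidefinite matrix, assuming isotropic information or corank one. In our problem the rank constraint is on the alternative, and the question is how much anisotropy can matter. We know of no earlier sharp bound on the error of $B_k$ that is uniform over pedigrees.

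Let $T$ have the asymptotic null distribution of the LRT, and let $P(t)=\Pr(T>t)$. Throughout, $k\ge2$, the matrices $G$ and $E$ are positive definite, and designs are as defined in Section 2.1. The limit in the number of families is always taken first.

**Theorem 1.** *For every design, every $(G,E)$ and every $t>0$,*

$$B_k(t)\ \le\ P(t)\ \le\ U_k(t):=\sum_{j=1}^k2^{j-2}\binom kjQ_j(t)\ \le\ 4^{k-1}B_k(t).$$

*The limit $C=\lim_{t\to\infty}P(t)/B_k(t)$ exists, and $2^{k-1}\le C\le4^{k-1}$.*

A *replicated sib pair* consists of $n$ genetically identical copies of one sib and $n'$ copies of the other, with fully informative markers. A design may mix several values of $(n,n')$.

**Theorem 2.** *For each $k$ and each $0<\varepsilon<1$, there is one design of replicated sib pairs with both of the following properties.*

*(a) As $(G,E)$ varies, $C$ takes every value in $[2^{k-1}+\varepsilon,\ 4^{k-1}-\varepsilon]$.*

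*(b) At some threshold $t$, one choice of $(G,E)$ gives $P(t)\le(1+\varepsilon)B_k(t)$ and another gives $P(t)\ge(4^{k-1}-\varepsilon)B_k(t)$.*

When $E$ is proportional to $G$, as in the main simulation of Han and Chang, $T$ is the squared positive part of the largest eigenvalue of a matrix from the Gaussian orthogonal ensemble (GOE). In that case $C=8^{(k-1)/2}$ (Section 2.2). For five traits this value is 64, and the full range runs from 16 to 256. With many traits, the differences also appear at fixed significance levels.

**Theorem 3.** *(a) For every design and every $(G,E)$, the critical value at level $\alpha$ is at most $4.25k+2.5\log(1/\alpha)$.*

*(b) For each $k$ there are a design of replicated sib pairs and three choices of $(G,E)$ such that, as $k\to\infty$, respectively*

$$T/k\to\tfrac12\ \text{ in probability},\qquad T/k\to2\ \text{ in probability},\qquad\Pr(T>2.29k)\to1.$$

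*The second choice gives the GOE distribution. Under the third, a test using GOE critical values at a fixed level has null rejection probability tending to one.*

**Theorem 4.** *Let $k=2$, and let $g_0,g_1,g_2$ be independent standard normal variables. For every $t>0$, the supremum of $P(t)$ over designs and $(G,E)$ equals*

$$\Pr\{g_0^2+\max(g_1,g_2,0)^2>t\},$$

*which is at most $Q_2(t)$.*

The examples rest on the fact that pedigrees can approximate any positive weighting of the entries of the major gene covariance matrix. Section 3 proves this and constructs the extreme cases. Section 4 proves the matching bounds, and Section 5 treats critical values.

## 2. Background

### 2.1. *The model and its information matrix*

For one family, let $\Phi$ be twice the kinship matrix of the phenotyped members. Let $\Pi$ be their matrix of identity by descent sharing proportions, estimated by conditional expectation given the markers.

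A *design* is a distribution of $(\Phi,\Pi)$ with the following properties. The matrix $\Phi$ takes finitely many values, possibly of different sizes. The matrix $\Pi$ is positive semidefinite, with unit diagonal and entries in $[0,1]$. Finally, $\mathbb E(\Pi\mid\Phi)=\Phi$ and $\Pr(\Pi\ne\Phi)>0$.

Families are drawn independently from the design. Given $(\Phi,\Pi)$, the traits are normal, with an unknown mean for each trait and covariance

$$\Sigma=\Pi\otimes A+\Phi\otimes G+I\otimes E,\qquad A=aa^T,\quad a\in\mathbb R^k.$$

The null hypothesis is $A=0$.

As in Han and Chang (2008), the asymptotic null distribution is the one supplied by Chernoff's theorem (Self and Liang, 1987; van der Vaart, 1998, Theorem 16.7). For a smooth model with nonsingular information and consistent maximum likelihood estimators, this limit is the difference of the squared distances from a standard Gaussian vector to the null and alternative tangent cones, in the information metric.

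Put $\Delta=\Pi-\Phi$ and $R_\gamma=(\Phi+\gamma I)^{-1}$. For $\gamma,\gamma'>0$ define

$$W(\gamma,\gamma')=\tfrac12\,\mathbb E\operatorname{tr}(R_\gamma\Delta R_{\gamma'}\Delta).\tag{1}$$

This is positive, because the trace is the squared Frobenius norm of $R_\gamma^{1/2}\Delta R_{\gamma'}^{1/2}$.

A linear change of traits preserves the set $\{aa^T\}$. We may therefore take $G=I$ and $E=\operatorname{diag}(\gamma_1,\dots,\gamma_k)$. Set $w_{ij}=W(\gamma_i,\gamma_j)$. A perturbation of $\Sigma$ at the null can be written

$$\dot\Sigma=\Delta\otimes\dot A+\{\Phi\otimes(\dot A+\dot G)+I\otimes\dot E\}.$$

Its squared information norm is $\frac12\mathbb E\operatorname{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}$. The two summands are orthogonal, since $\mathbb E(\Delta\mid\Phi)=0$. The first has squared norm $\sum_{i,j}w_{ij}\dot A_{ij}^2$. The second vanishes almost surely only if $\dot A+\dot G=\dot E=0$, since $\Phi\neq I$ with positive probability. The means are orthogonal to the covariance parameters. Hence the information is nonsingular, and the efficient information for $A$ is $\sum_{i,j}w_{ij}\dot A_{ij}^2$.

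### 2.2. *The asymptotic null distribution and its tail*

Give the symmetric $k\times k$ matrices the Frobenius inner product, and let $Z$ be standard Gaussian in that space. Thus $Z$ is a GOE matrix, and $g_{ii}=Z_{ii}$ and $g_{ij}=\sqrt2Z_{ij}$ for $i<j$ are independent standard normal variables. Define

$$x_w(a)=\big(\sqrt{w_{ij}}\,a_ia_j\big)_{i,j},\qquad M_w=\{x_w(a)/\|x_w(a)\|:a\neq0\}.$$

By Section 2.1, the limit of the LRT is

$$T_w=\|Z\|^2-\min_a\|Z-x_w(a)\|^2=\Big(\max_{y\in M_w}\langle Z,y\rangle\Big)_+^2.\tag{2}$$

Write $P_w(t)=\Pr(T_w>t)$. Replacing $w_{ij}$ by $c_ic_jw_{ij}$, with all $c_i>0$, does not change $M_w$. We call this *rescaling*.

Formula (2) makes sense for every nonnegative symmetric $w$ with positive diagonal, and it is continuous in $w$ for each $Z$. Also $T_w$ has no positive atoms, because it is $\|Z\|^2$ times a function of $Z/\|Z\|$. So $P_w(t)$ is continuous in $w$ for $t>0$. At $w=I$ we have $T_I=\sum_i(g_{ii})_+^2$, and therefore $P_I=B_k$.

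When all $w_{ij}$ are positive, $M_w$ is a smoothly embedded copy of real projective space of dimension $k-1$. Let $\sigma_j=2\pi^{j/2}/\Gamma(j/2)$ be the area of the unit sphere in $\mathbb R^j$. We use two classical facts about a compact smooth $(k-1)$-dimensional submanifold $M$, without boundary, of a unit sphere.

- The tube formula gives $\Pr(\max_{y\in M}\langle Z,y\rangle>\sqrt t)\sim\sigma_k^{-1}\operatorname{vol}(M)\,Q_k(t)$ as $t\to\infty$ (Sun, 1993; Kuriki and Takemura, 2001).
- Crofton's formula says that the expected number of points of $M$ orthogonal to independent copies $Z_1,\dots,Z_{k-1}$ of $Z$ is $2\sigma_k^{-1}\operatorname{vol}(M)$ (Edelman and Kostlan, 1995).

Since $B_k(t)\sim2^{-k}Q_k(t)$, the limit in Theorem 1 exists and equals

$$C(w)=2^k\sigma_k^{-1}\operatorname{vol}(M_w)=2^{k-1}\,\mathbb E N_w,\tag{3}$$

where $N_w$ counts the real projective solutions $a$ of the quadratic equations

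$$\langle Z_l,x_w(a)\rangle=0,\qquad l=1,\dots,k-1.\tag{4}$$

By Sard's theorem these solutions are almost surely nonsingular. Bézout's theorem then gives $N_w\le2^{k-1}$, so $C(w)\le4^{k-1}$. The volume in (3) is continuous on the set of positive $w$.

If $E$ is proportional to $G$, then $w$ is constant and $T_w=\lambda_{\max}(Z)_+^2$. On the unit sphere, the map $a\mapsto aa^T$ is two-to-one and multiplies lengths by $\sqrt2$. So (3) gives $C=8^{(k-1)/2}$ in this case.

## 3. Constructions

### 3.1. *Designs with prescribed weights*

**Proposition 5.** *Let $v$ be a symmetric $K\times K$ matrix with positive entries. There is a sequence of designs of replicated sib pairs, each with numbers $\gamma_1,\dots,\gamma_K>0$, such that the matrices $\big(W(\gamma_i,\gamma_j)\big)$ converge to $v$ after rescaling.*

*Proof.* Consider one pair with replication numbers $(n,n')$. Let $V$ be the $(n+n')\times2$ matrix of indicators of the two groups of copies. Let $\tau$ be the sharing proportion of the sibs, which has mean $1/2$ and variance $1/8$. With $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$,

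$$\Pi=V(I+\tau J)V^T,\qquad\Delta=(\tau-\tfrac12)VJV^T,\qquad V^TR_\gamma V=\begin{pmatrix}1+\gamma/n&1/2\\1/2&1+\gamma/n'\end{pmatrix}^{-1}.$$

The last identity follows from $(\Phi+\gamma I)V(V^TV)^{-1}=V\{I+J/2+\gamma(V^TV)^{-1}\}$.

Put $x=\gamma/n$, $x'=\gamma/n'$, $z=\gamma'/n$ and $z'=\gamma'/n'$. For this type of family, (1) equals $F/16$, where

$$F=\frac{(1+x)(1+z')+(1+x')(1+z)+\frac12}{\{(1+x)(1+x')-\frac14\}\{(1+z)(1+z')-\frac14\}}\le\frac3{(1+x)(1+z')}+\frac3{(1+x')(1+z)}.\tag{5}$$

For the inequality, deleting the three fractional constants from $F$ reduces it by a factor of at most $\frac54(\frac43)^2<3$.

Let $L\ge2$ be an integer and take $\gamma_i=L^{2i}$. For $1\le p\le q\le K$, let type $(p,q)$ have $(n,n')=(L^{2p},L^{2q})$. Write $F^{pq}_{ij}$ for its value of $F$ at $(\gamma_i,\gamma_j)$. Since $L^s/(1+L^{2s})\le L^{-|s|}$, inequality (5) gives

$$L^{i+j-p-q}F_{ij}^{pq}\le3L^{-|i-p|-|j-q|}+3L^{-|i-q|-|j-p|}.$$

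As $L\to\infty$, the left side tends to zero unless $\{i,j\}=\{p,q\}$. In that case, (5) shows that it tends to $f_{pq}$, where $f_{pq}=2/7$ for $p<q$ and $f_{pp}=136/225$.

Give type $(p,q)$ the frequency $c_Lv_{pq}L^{-p-q}/f_{pq}$, with $c_L$ chosen so that the frequencies sum to one. Then

$$16c_L^{-1}L^{i+j}W(\gamma_i,\gamma_j)=\sum_{p\le q}\frac{v_{pq}}{f_{pq}}L^{i+j-p-q}F_{ij}^{pq}\longrightarrow v_{ij}.\qquad\square$$

Identical copies are not essential. Suppose instead that the two sibs are genotyped but not phenotyped. Let them have $n$ and $n'$ phenotyped, ungenotyped offspring, each by a different unrelated mate. This is a variant of the granddaughter design of Weller *and others* (1990). Now $\Pi=\frac14V(I+\tau J)V^T+\frac34I$, so (1) is the kernel just computed, evaluated at $(3+4\gamma,3+4\gamma')$. Taking $\gamma_i=(L^{2i}-3)/4$ reproduces all our examples with these pedigrees.

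### 3.2. *Weights giving the smallest P values*

**Lemma 6.** *Let $v^\delta$ have diagonal entries $1$ and all other entries $\delta$. As $\delta\downarrow0$, we have $P_{v^\delta}(t)\to B_k(t)$ for each $t>0$, and $C(v^\delta)\to2^{k-1}$.*

*Proof.* The first assertion is continuity at $w=I$.

At $\delta=0$, equations (4) are linear in $(a_1^2,\dots,a_k^2)$. Almost surely they determine a line spanned by a vector $z$ with no zero entry. There are then exactly $2^{k-1}$ complex projective solutions $a$, all nonsingular. They are all real if the entries of $z$ have a common sign, and otherwise none is real. By sign symmetry, the first case has probability $2^{1-k}$.

By compactness and the implicit function theorem, the number of real solutions is unchanged for all sufficiently small $\delta$. Bounded convergence gives $\mathbb EN_{v^\delta}\to1$, and (3) applies. $\square$

### 3.3. *Weights giving the largest P values*

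Now take $w^\lambda_{ij}=\lambda^{-2ij}$ and let $\lambda\to\infty$. We show that the curved cone comes arbitrarily close to $2^{k-1}$ flat pieces. This uses Viro's method of degeneration, in the form by which Sturmfels (1994) made all roots of a sparse polynomial system real. Subdivisions induced by the variances of Gaussian coefficients also appear in the upper bounds of Ergür *and others* (2023).

A *path* $S$ is a sequence of $k$ cells $(i,j)$ that starts at $(1,k)$ and at each step either increases $i$ by one or decreases $j$ by one. It ends at a diagonal cell $(m,m)$. There are $2^{k-1}$ paths.

When a path is read backwards, each cell introduces exactly one new index. This has two consequences. First, there is a unique $r=r^S\in\mathbb R^k$ with $r_i+r_j=ij$ on $S$. Second, given nonzero numbers $(z_{ij})_{(i,j)\in S}$ with $z_{mm}>0$, the equations $b_ib_j=z_{ij}$ on $S$ have a unique real solution with $b_m>0$, and it depends smoothly on $z$.

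**Lemma 7.** *The function $h(i,j)=ij-r_i-r_j$ is zero on $S$ and on its mirror image in the diagonal, and is positive elsewhere.*

*Proof.* The path and its mirror image form a staircase from $(1,k)$ to $(k,1)$, on which $h=0$. Let $c_i$ be the column in which the staircase passes from row $i$ to row $i+1$, and set $c_0=k$ and $c_k=1$. The $c_i$ are nonincreasing, and $(i,j)$ is on the staircase exactly when $c_i\le j\le c_{i-1}$.

From $h(i,c_i)=h(i+1,c_i)=0$ we get $r_{i+1}-r_i=c_i$. Hence $h(i+1,j)-h(i,j)=j-c_i$. Down each column, therefore, $h$ decreases strictly until it meets the staircase and increases strictly after leaving it. $\square$

**Proposition 8.** *As $\lambda\to\infty$, we have $C(w^\lambda)\to4^{k-1}$. Moreover, for every $Z$,*

$$\liminf_{\lambda\to\infty}T_{w^\lambda}\ \ge\ \max_S\Big\{\sum_{(i,j)\in S,\ i<j}g_{ij}^2+(g_{mm})_+^2\Big\},\tag{6}$$

*where $(m,m)$ is the last cell of $S$.*

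*Proof.* Fix $S$ and substitute $a_i=\lambda^{r_i}b_i$. The entries of $x_{w^\lambda}(a)$ become $\lambda^{-h(i,j)}b_ib_j$. By Lemma 7, they converge to $b_ib_j$ on the staircase and to zero off it. These limits are dense in the set of symmetric matrices that are supported on the staircase and have nonnegative $(m,m)$ entry. The squared length of the projection of $Z$ on that set is the expression in braces. This proves (6).

Make the same substitution in (4), and normalize by $b_m=1$. The limiting equations are $k-1$ independent Gaussian linear equations in the $k$ products $z_{ij}=b_ib_j$, $(i,j)\in S$. Almost surely they have a unique solution with $z_{mm}=1$, and it has no zero entry. This gives a nonsingular real solution $b^S$ with no zero entry. By the implicit function theorem, for large $\lambda$ system (4) has a real solution

$$a_i=\lambda^{r_i^S}\{b_i^S+o(1)\}.$$

If $S\ne S'$, then $r^S-r^{S'}$ is not a constant vector. Otherwise the two functions $h$ would differ by a constant and, both having minimum zero, would have the same zeros. So some ratio $|a_i/a_j|$ has different orders of growth for $S$ and $S'$, and the two solutions are eventually distinct.

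Hence $\liminf N_{w^\lambda}\ge2^{k-1}$ almost surely. Fatou's lemma, (3) and the bound $C\le4^{k-1}$ complete the proof. $\square$

### 3.4. *Both extremes in one design*

*Proof of Theorem 2.* Choose $\lambda$ with $C(w^\lambda)>4^{k-1}-\varepsilon$. Then choose $t$ with $P_{w^\lambda}(t)>(4^{k-1}-\varepsilon)B_k(t)$. By Lemma 6, choose $\delta>0$ with $C(v^\delta)<2^{k-1}+\varepsilon$ and $P_{v^\delta}(t)<(1+\varepsilon)B_k(t)$.

Apply Proposition 5 to the $2k\times2k$ matrix with diagonal blocks $v^\delta$ and $w^\lambda$ and all other entries one. Take $G=I$, and let $E$ be either $\operatorname{diag}(\gamma_1,\dots,\gamma_k)$ or $\operatorname{diag}(\gamma_{k+1},\dots,\gamma_{2k})$. By continuity, all four strict inequalities persist for a design far enough along the sequence. This proves (b).

For that design, $C$ is a continuous function of the diagonal of $E$ on the connected set $(0,\infty)^k$. The intermediate value theorem gives (a). $\square$

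## 4. Geometric bounds for all designs

In this section $w$ is any symmetric matrix with positive entries, and $M=M_w$.

### 4.1. *The binomial mixture is a lower bound*

We use the inequality of Slepian (1962). If two separable centered Gaussian processes have unit variances, and every covariance of the first is at most the corresponding covariance of the second, then the first has the stochastically larger supremum.

Let $u$ be a unit vector with positive entries. The function

$$s\mapsto\tfrac12\sum_{i,j}w_{ij}e^{s_i+s_j}-\sum_iu_i^2s_i$$

tends to infinity as $|s|\to\infty$, so it has a minimum. At a minimum, put $a_i=e^{s_i/2}$. The stationarity equations say that row $i$ of $y(u):=x_w(a)$ has length $u_i$. In particular $y(u)\in M$. This is the symmetric form of the matrix scaling of Sinkhorn (1964).

The Cauchy–Schwarz inequality, applied to each row, gives $\langle y(u),y(u')\rangle\le u^Tu'$. Apply Slepian's inequality on a countable dense set of such $u$. It shows that $\max_M\langle Z,y\rangle$ is stochastically at least $\sup_ug^Tu$, where $g\sim N(0,I_k)$. The squared positive part of this last supremum is $\sum_i(g_i)_+^2$. Thus $P_w(t)\ge B_k(t)$.

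The points of $M$ for which every $a_i$ is nonzero form $2^{k-1}$ disjoint congruent pieces, one for each sign pattern of $\pm a$. The map from a matrix to its vector of row lengths is 1-Lipschitz. We have just shown that it sends each piece onto the open positive orthant of the unit sphere. So $\operatorname{vol}(M)\ge2^{k-1}2^{-k}\sigma_k$, and (3) gives $C(w)\ge2^{k-1}$.

### 4.2. *The upper bound*

We bound $P_w$ by integrals of absolute curvature, and bound those by counting solutions of polynomial equations. This is the strategy of Bürgisser *and others* (2008) and Lotz (2015) for tubes around varieties. Their general estimates involve the ambient dimension and the degrees of defining equations. The count below is specific to our cone and gives the sharp leading constant.

Put $d=k-1$. For $y\in M$, let $\mathcal N_y$ be the orthogonal complement of the span of $y$ and the tangent space $T_yM$. For $\nu\in\mathcal N_y$, let $H_\nu$ be the Hessian at $y$ of the function $\langle\nu,\cdot\rangle$ on $M$. Let $e_i(H)$ be the $i$th elementary symmetric function of the eigenvalues of $H$. For $1\le j\le k$ and $i=k-j$, define

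$$K_j=\int_M\mathbb E|e_i(H_\nu)|\,dy,\qquad\kappa_j=(2\pi)^{-i/2}\sigma_j^{-1}K_j,$$

where $\nu$ is standard Gaussian in $\mathcal N_y$.

**Lemma 9.** *For $t>0$, $P_w(t)\le\sum_{j=1}^k\kappa_jQ_j(t)$.*

*Proof.* If $T_w>t$, a nearest point of the cone gives $Z=ry+\nu$ with $r>\sqrt t$, $y\in M$ and $\nu\in\mathcal N_y$. The map $(r,y,\nu)\mapsto ry+\nu$ has Jacobian $|\det(rI-H_\nu)|$. By the area formula,

$$P_w(t)\le(2\pi)^{-k/2}\int_{\sqrt t}^\infty e^{-r^2/2}\int_M\mathbb E|\det(rI-H_\nu)|\,dy\,dr.$$

Now use $|\det(rI-H)|\le\sum_jr^{j-1}|e_{k-j}(H)|$, together with

$$\int_{\sqrt t}^\infty r^{j-1}e^{-r^2/2}\,dr=(2\pi)^{j/2}\sigma_j^{-1}Q_j(t).\qquad\square$$

**Lemma 10.** *For $1\le j\le k$, $\kappa_j\le2^{j-2}\binom kj$.*

*Proof.* Let $Z_1,\dots,Z_{j+1}$ be independent copies of $Z$. For $\theta\in(0,\pi)$ and $\mu\in\mathbb R^{j-1}$, set

$$Y=\sum_{l<j}\mu_lZ_l+\cos\theta\,Z_j+\sin\theta\,Z_{j+1},\qquad Y'=\partial Y/\partial\theta,\qquad\rho^2=1+|\mu|^2.$$

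A superscript "tan" denotes projection on $T_yM$. Let $N$ be the number of nonsingular solutions $(y,\theta,\mu)$ of the $j+d$ equations

$$\langle Z_l,y\rangle=0\quad(l<j),\qquad\langle Y,y\rangle=0,\qquad Y^{\rm tan}=0.\tag{7}$$

We show that $N\le2^{j-1}\binom kj$ and that $\mathbb EN\ge2\kappa_j$.

*The algebraic count.* Represent $y$ by $[a]\in\mathbb P^{k-1}$, and $(\theta,\mu)$ by $[\mu:\cos\theta:\sin\theta]\in\mathbb P^j$. This representation is an injective local diffeomorphism into the real points. The first $j-1$ equations have bidegree $(2,0)$. The others say that $Y$ is orthogonal to the tangent space of the cone, that is,

$$\sum_q\sqrt{w_{pq}}\,Y_{pq}a_q=0,\qquad p=1,\dots,k.$$

These are $k$ equations of bidegree $(1,1)$. The polynomial system differs locally from (7) by a smooth invertible matrix factor, so nonsingular solutions of (7) are isolated complex solutions.

By the multihomogeneous Bézout theorem (Morgan and Sommese, 1987), the number of isolated solutions is at most the coefficient of $\xi^{k-1}\eta^j$ in $(2\xi)^{j-1}(\xi+\eta)^k$. That coefficient is $2^{j-1}\binom kj$.

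*The expected count.* The left side of (7) is a smooth Gaussian field with nonsingular covariance at each point. By the Rice formula (Azaïs and Wschebor, 2009, Chapter 6), $\mathbb EN$ is the integral over $(y,\theta,\mu)$ of its density at zero times the conditional expectation of its absolute Jacobian determinant. In an orthonormal frame for $T_yM$, the density at zero is $(2\pi)^{-(j+d)/2}\rho^{-d}$.

Let $\Xi$ be the $d\times(j-1)$ matrix with columns $Z_l^{\rm tan}$, $l<j$. At a solution, the Jacobian in the variables $(y,\theta,\mu)$ is

$$\begin{pmatrix}\Xi^T&0&0\\0&\langle Y',y\rangle&0\\H_Y&(Y')^{\rm tan}&\Xi\end{pmatrix}.$$

Its absolute determinant is

$$|\langle Y',y\rangle|\,\det(\Xi^T\Xi)\,|\det(H_Y|_{\mathcal U})|.$$

Here $\mathcal U\subset T_yM$ is the orthogonal complement of the columns of $\Xi$, of dimension $i=k-j$, and $H_Y|_{\mathcal U}$ is the restricted quadratic form. Empty determinants equal one.

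Conditionally on (7), the following three objects are independent:

- $\langle Y',y\rangle$, which is standard normal;
- $Y$, which is distributed as $\rho\nu$;
- $\Xi$, whose rows are independent $N(0,I-\mu\mu^T/\rho^2)$ vectors.

The last covariance matrix has determinant $\rho^{-2}$. So $\mathbb E\det(\Xi^T\Xi)=\rho^{-2}d!/i!$. By rotational invariance, $\mathcal U$ is uniformly distributed and independent of $\Xi^T\Xi$.

In every orthonormal basis, $e_i(H)$ is the sum of the principal minors of order $i$. Averaging over bases gives $e_i(H)=\binom di\mathbb E_{\mathcal U}\det(H|_{\mathcal U})$. Since $d!/i!=(j-1)!\binom di$, the conditional expectation of the absolute determinant is at least

$$\sqrt{2/\pi}\;(j-1)!\;\rho^{i-2}\,\mathbb E|e_i(H_\nu)|.$$

The total power of $\rho$ is $i-2-d=-(j+1)$, and

$$\int_{\mathbb R^{j-1}}\rho^{-(j+1)}\,d\mu=\frac{\pi^{(j-1)/2}}{\Gamma((j+1)/2)}.$$

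Integration over $\theta$ contributes $\pi$. Therefore

$$\mathbb EN\ge\pi\,(2\pi)^{-(j+d)/2}\sqrt{\frac2\pi}\;\frac{\Gamma(j)\,\pi^{(j-1)/2}}{\Gamma((j+1)/2)}\,K_j=(2\pi)^{-i/2}\,\frac{\Gamma(j/2)}{\pi^{j/2}}\,K_j=2\kappa_j.$$

The first equality uses $j+d=2j-1+i$ and the duplication formula $\Gamma(j)=2^{j-1}\pi^{-1/2}\Gamma(j/2)\Gamma((j+1)/2)$. $\square$

Lemmas 9 and 10 give $P_w\le U_k$. The inequality $U_k\le4^{k-1}B_k$ holds term by term. Together with (3) and Section 4.1, this proves Theorem 1.

### 4.3. *The case of two traits*

*Proof of Theorem 4.* Rescale so that $w_{11}=w_{22}=1$ and $w_{12}=\omega$. Use the orthonormal coordinates $(g_1,g_0,g_2)=(g_{11},g_{12},g_{22})$. For $s\in[-1,1]$ put $D_s=(1+2\omega s^2+s^4)^{1/2}$, and define the unit vectors

$$y_1(s)=\frac{(1,\ \sqrt{2\omega}\,s,\ s^2)}{D_s},\qquad z_1(s)=\frac{\big(\sqrt{1-s^4},\ s\sqrt{2(\omega+s^2)},\ 0\big)}{D_s}.$$

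Obtain $y_2$ and $z_2$ by exchanging the first and third coordinates. The curves $y_1$ and $y_2$ cover $M$.

For $s,u\in[-1,1]$, put $q=s^2+u^2$ and $\eta=\sqrt{(\omega+s^2)(\omega+u^2)}-\omega$. Then $0\le\eta\le q/2$, and

$$D_sD_u\{\langle y_1(s),y_2(u)\rangle-\langle z_1(s),z_2(u)\rangle\}=q-2su\eta\ge q(1-|su|)\ge0.$$

For $l=1,2$, the inequality of arithmetic and geometric means gives

$$\begin{aligned}D_sD_u\{\langle y_l(s),y_l(u)\rangle-\langle z_l(s),z_l(u)\rangle\}&=1+s^2u^2-\sqrt{(1-s^4)(1-u^4)}-2su\eta\\&\ge q^2/2-|su|\,q\ \ge\ 0.\end{aligned}$$

By Slepian's inequality, the maximum of the Gaussian process over the $z$ curves is stochastically at least its maximum over $M$. The $z$ curves lie in the half-planes $[0,\infty)\times\mathbb R\times\{0\}$ and $\{0\}\times\mathbb R\times[0,\infty)$. So $T_w$ is stochastically at most $g_0^2+\max(g_1,g_2,0)^2$.

For $k=2$ this variable is the right side of (6). Fatou's lemma and Proposition 5 show that designs approach the bound. Finally, $\Pr\{\max(g_1,g_2)>s\}\le\Pr(|g_1|>s)$ for $s\ge0$, which gives the comparison with $\chi^2_2$. $\square$

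## 5. Consequences for critical values and P values

### 5.1. *Critical values with many traits*

*Proof of Theorem 3.* Markov's inequality, applied to $\exp(0.4\chi_j^2)$, gives $Q_j(t)\le5^{j/2}e^{-0.4t}$. Hence

$$U_k(t)\le(1+2\sqrt5)^ke^{-0.4t}\le e^{1.7k-0.4t},$$

which proves (a).

For (b), put $\ell=\lfloor k/2\rfloor$. Let $\Lambda$ be the largest sum of the $g_{ij}^2$ along a partial path from $(1,k)$ to $(\ell,k+1-\ell)$. Each such partial path has $2\ell-1$ cells, all above the diagonal, and extends to a path. So the right side of (6) is at least $\Lambda$.

The variable $\Lambda$ is a last passage time across an $\ell\times\ell$ square, with independent $\chi_1^2$ weights. For exponential weights of mean one, the last passage time divided by $\ell$ converges almost surely to 4 (Rost, 1981). We transfer this result by a convexity comparison, in the manner of van den Berg and Kesten (1993).

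Let $\psi(x)=\mathbb E(\chi_1^2-x)_+$, and set

$$\beta=\frac{\psi(1)}{Q_1(1)}=\frac{0.48394\ldots}{0.31731\ldots}=1.5251\ldots,\qquad c=-1-\beta\log Q_1(1)=0.7506\ldots.$$

The $\chi_1^2$ density $f$ is log-convex. Hence $\psi(x)=\int_0^\infty sf(x+s)\,ds$ is log-convex on $[0,\infty)$. Let $X$ be exponential with mean one. The tangent to $\log\psi$ at $x=1$ gives

$$\psi(x)\ge\beta e^{-(x+c)/\beta}=\mathbb E(\beta X-c-x)_+,\qquad x\ge0.$$

For $x<0$, we also have $\psi(x)=\psi(0)-x\ge\mathbb E(\beta X-c-x)_+$. In addition, $\mathbb E(\beta X-c)<1$.

As a function of any one weight $s$, a last passage time is a constant plus either $s$ or $(s-x)_+$ for some $x$. Replacing the $\chi_1^2$ weights one at a time by copies of $\beta X-c$ therefore cannot increase its expectation. Rost's theorem and Fatou's lemma give

$$\liminf_{k\to\infty}\mathbb E\Lambda/k\ge2\beta-c>2.299.$$

The variable $\sqrt\Lambda$ is a 1-Lipschitz function of the $g_{ij}$, so its variance is at most one by the Gaussian Poincaré inequality. Chebyshev's inequality now gives $\Pr(\Lambda>2.29k)\to1$. By (6), we can choose $\lambda=\lambda_k$ so that $P_{w^\lambda}(2.29k)\to1$.

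The law of large numbers gives $T_I/k\to1/2$ in probability. By continuity, the same holds for $T_{v^\delta}/k$ if $\delta=\delta_k$ is small enough. For each $k$, approximate $v^\delta$ and $w^\lambda$ within one design, as in Section 3.4, closely enough to preserve both conclusions. This gives the first and third choices of $(G,E)$.

For the second choice take $E=G$, and use the classical limit $\lambda_{\max}(Z)/\sqrt{2k}\to1$ in probability. It also shows that GOE critical values at a fixed level are $2k+o(k)$, which proves the last assertion. $\square$

### 5.2. *The cost of not estimating the nuisance parameters*

The method of Han and Chang begins by estimating $G$ and $E$. One might hope to replace this step by a table for each design. Call a function $p(t)$ *valid* for a design if $p(t)\ge P(t)$ for all $t>0$ and all $(G,E)$.

**Corollary 11.**

$$\sup_{\text{designs}}\ \inf_{\text{valid }p}\ \sup_{G,\,E,\ t>0}\ \frac{p(t)}{P(t)}=4^{k-1}.$$

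*Proof.* By Theorem 1, $U_k$ is valid for every design, and $U_k\le4^{k-1}B_k\le4^{k-1}P$.

Conversely, take the design and threshold of Theorem 2(b). Validity under the second choice of $(G,E)$ forces $p(t)\ge(4^{k-1}-\varepsilon)B_k(t)$. Under the first choice, the ratio $p(t)/P(t)$ is then at least $(4^{k-1}-\varepsilon)/(1+\varepsilon)$. $\square$

## 6. Discussion

The error found by Han and Chang has the same direction for every design and every threshold. Its size can be stated on the LOD scale. Since $B_k(t+s)/B_k(t)\to e^{-s/2}$, the correct LOD threshold exceeds the binomial one by $\log_{10}C+o(1)$ as the significance level tends to zero. Each trait after the first thus adds between $\log_{10}2\approx0.30$ and $\log_{10}4\approx0.60$ LOD units, and neither figure can be improved.

The mild dependence on nuisance parameters seen in their simulations does not extend to general pedigrees. With equal replication, (5) and the Cauchy–Schwarz inequality give $w_{ij}^2\le w_{ii}w_{jj}$. Unequal replication removes this restriction and, by Proposition 5, permits any positive weights in the limit. Estimating $G$ and $E$ is then necessary for accurate P values. Where a conservative answer suffices, $U_k$ needs no simulation, and for two traits the $\chi_2^2$ tail is always valid.

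The extreme examples use very large replication numbers, rare family types and small heritabilities. They establish the limits of any general guarantee and are not meant to describe typical studies. We make no claim of sharpness for unreplicated sib pairs, and we do not bound the number of families needed for the asymptotic distribution to be accurate. The exact worst case at a fixed level remains open for $k\ge3$. For large $k$, Theorem 3 places the worst critical value between $2.29k$ and $4.25k+O(1)$.

## References

Amos, C. I., de Andrade, M. and Zhu, D. K. (2001). Comparison of multivariate tests for genetic linkage. *Human Heredity* **51**, 133–144.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Bürgisser, P., Cucker, F. and Lotz, M. (2008). The probability that a slightly perturbed numerical analysis problem is difficult. *Mathematics of Computation* **77**, 1559–1583.

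Concordet, D. (2026). Nonstandard likelihood-ratio limits under semidefinite rank constraints. arXiv:2607.13761.

Drton, M. (2009). Likelihood ratio tests and singularities. *Annals of Statistics* **37**, 979–1012.

Edelman, A. and Kostlan, E. (1995). How many zeros of a random polynomial are real? *Bulletin of the American Mathematical Society* **32**, 1–37.

Ergür, A. A., Telek, M. L. and Tonelli-Cueto, J. (2023). On the number of real zeros of random sparse polynomial systems. arXiv:2306.06784.

Han, S. S. and Chang, J. T. (2008). Reconsidering the asymptotic null distribution of likelihood ratio tests for genetic linkage in multivariate variance components models. arXiv:0808.2000.

Kuriki, S. and Takemura, A. (2001). Tail probabilities of the maxima of multilinear forms and their applications. *Annals of Statistics* **29**, 328–371.

Lotz, M. (2015). On the volume of tubular neighborhoods of real algebraic varieties. *Proceedings of the American Mathematical Society* **143**, 1875–1889.

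Morgan, A. and Sommese, A. (1987). A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Applied Mathematics and Computation* **24**, 101–113.

Morris, N. J., Elston, R. and Stein, C. M. (2009). Calculating asymptotic significance levels of the constrained likelihood ratio test with application to multivariate genetic linkage analysis. *Statistical Applications in Genetics and Molecular Biology* **8**.

Rost, H. (1981). Non-equilibrium behaviour of a many particle process: density profile and local equilibria. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **58**, 41–53.

Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. *Journal of the American Statistical Association* **82**, 605–610.

Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. *Annals of Mathematical Statistics* **35**, 876–879.

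Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* **41**, 463–501.

Sturmfels, B. (1994). On the number of real roots of a sparse polynomial system. *Fields Institute Communications* **3**, 137–143.

Sun, J. (1993). Tail probabilities of the maxima of Gaussian random fields. *Annals of Probability* **21**, 34–71.

van den Berg, J. and Kesten, H. (1993). Inequalities for the time constant in first-passage percolation. *Annals of Applied Probability* **3**, 56–80.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Weller, J. I., Kashi, Y. and Soller, M. (1990). Power of daughter and granddaughter designs for determining linkage between marker loci and quantitative trait loci in dairy cattle. *Journal of Dairy Science* **73**, 2525–2537.
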